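\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{Stationary Noise for Private Non-convex ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tran and Cutkosky: for smooth Lipschitz losses on $\R^d$ and $N$ examples, an $(\epsilon,\delta)$-differentially private algorithm can reach empirical gradient norm $\tilde O(d^{1/3}/(\epsilon N)^{2/3})$ with $N^{7/3}\epsilon^{4/3}/d^{2/3}$ gradient evaluations. We run normalized gradient descent and perturb the gradients by a stationary Gaussian sequence drawn in advance. The gradient error then has the same known distribution at every step, so there is no estimator to analyze, and privacy comes down to one triangle inequality. The proof is self-contained, has explicit constants, and removes the $1/\sqrt N$ term from the original bound.
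\end{abstract}

\section{Introduction}\label{sec:intro}

A trained model can disclose the records it was trained on. Differential privacy \citep{dmns} limits such disclosure by requiring that no single record have much influence on the distribution of the output. Call two datasets in $\mathcal X^N$ \emph{neighbors} if they differ in one entry.

\begin{Definition}[Differential Privacy]
A randomized algorithm $A$ is $(\epsilon,\delta)$-DP if $P[A(D)\in E]\le e^\epsilon P[A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{Definition}

In empirical risk minimization (ERM), a dataset $(x_1,\dots,x_N)$ and a loss $f$ define the objective
\[
F(w)=\frac1N\sum_{i=1}^N f(w,x_i),\qquad w\in\R^d.
\]
When $f$ is not convex, one asks for a point at which $\|\nabla F\|$ is small. The entire sequence of iterates is required to be private.

For convex losses, tight bounds on the excess risk go back to \citet{bst}. For non-convex losses, adding independent noise to each gradient gives gradient norm $\tilde O(d^{1/4}/\sqrt{\epsilon N})$ \citep{zhang,wyx}. \citet{tc} improved this rate. Write $\Lambda=\log(1/\delta)$, $M=N^{7/3}\epsilon^{4/3}/d^{2/3}$ and $K=16\Lambda\log_2M$. For $G$-Lipschitz, $L$-smooth losses with initial suboptimality at most $R$, their main theorem provides a private algorithm that evaluates $O(M)$ gradients and whose random iterate $\hat w$ satisfies
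\begin{equation}\label{eq:tc}
\E\|\nabla F(\hat w)\|\le\Big(\tfrac32R+24K(G+2L)+12L\Big)\frac{d^{1/3}}{(\epsilon N)^{2/3}}+\frac{(36G+9L)K\sqrt d}{\epsilon N}+\frac{6G}{\sqrt N}.
\end{equation}
Their proof splits the momentum among three aggregation trees and reassembles it with an identity across epochs.

Three other works obtain the same rate. Like \citet{tc}, each builds a gradient estimator from differences of nearby gradients, which have low sensitivity, and then bounds the error that the estimator accumulates. Private SpiderBoost \citep{arora} and DIFF2 \citep{diff2} restart the estimator periodically and scale the noise to the length of the last step. The error therefore depends on the trajectory. It must be absorbed into the descent inequality, and the step size tuned jointly with the restart period. DP-SRM \citep{srm} uses the recursive momentum of \citet{storm}. Its proof combines a recursion for the mean squared error, a descent inequality for clipped steps, and a subsampling lemma with side conditions. All three utility theorems assume a lower bound on $N$. Warm starts give better rates in some regimes \citep{luw}, but they call a private stationary-point method as a subroutine.

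\textbf{Contributions.} We prove the theorem of \citet{tc}, using a different algorithm, by choosing the error instead of bounding it. We draw a stationary sequence $z_1,z_2,\dots$, each term distributed as $\N(0,s^2I)$, and step against $\nabla F(w_t)+z_t$. Utility is then proved exactly as for independent noise, because that argument never looks at correlations. Privacy follows from the one-line inequality \eqref{eq:key}, which shows that the required noise level depends on the distance traveled and not on the number of steps. No restarts, error recursion, tree, subsampling or lower bound on $N$ are needed.

The closest earlier work is DP-SRM: the identity \eqref{eq:innov} in our privacy proof is its update with full batches, and it bounds sensitivity by the same triangle inequality. \citet{tc} also mention this full-batch recursion as motivation, without analyzing it. What we add is the stationary choice of noise, which takes the recursion out of both the algorithm and the utility proof, and the accounting by distance, which leaves no momentum parameter in the final bound. Gaussian process noise was used to release functions by \citet{hrw}, and correlated Gaussian noise was used for slowly varying streams by \citet{cgm}.

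\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting and defines the noise. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:single} is a supplement showing that the argument also allows one example per step, as in \citet{tc}. Section~\ref{sec:concl} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

\textbf{Assumptions.} Norms are Euclidean, $G,L,\epsilon>0$ and $0<\delta<1$. For every $x\in\mathcal X$, the function $f(\cdot,x)$ is differentiable, and for all $w,w'$,
\[
\|\nabla f(w,x)\|\le G,\qquad \|\nabla f(w,x)-\nabla f(w',x)\|\le L\|w-w'\|.
\]
The starting point $w_1$ does not depend on the data, and $F(w_1)-\inf F\le R$. These are the assumptions of \citet{tc}. We read $v/\|v\|$ as $0$ when $v=0$.

\textbf{Differential Privacy.} An algorithm is $(\lambda,\rho)$-R\'enyi differentially private (RDP) if its output laws $P,P'$ on any two neighbors satisfy $\frac1{\lambda-1}\log\E_{P'}(dP/dP')^\lambda\le\rho$. Both DP and RDP are preserved by post-processing. Our only other tool is the usual composition rule for Gaussian mechanisms, whose short proof is recalled in Appendix~\ref{app:rdp}.

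\begin{Lemma}[Gaussian composition, after \citealp{mironov}]\label{lem:gauss}
Suppose an algorithm outputs $y_1,\dots,y_k$, where $y_j$ has law $\N(\mu_j(D,y_{<j}),\tau_j^2I)$ given the earlier outputs $y_{<j}$, for fixed $\tau_j>0$. For neighbors $D,D'$, define the \emph{cost} of $y_j$ to be
\[
\sup_{y_{<j}}\ \|\mu_j(D,y_{<j})-\mu_j(D',y_{<j})\|^2/\tau_j^2.
\]
If the costs sum to at most $1/\sigma^2$ for every pair of neighbors, then the algorithm is $(\lambda,\frac{\lambda}{2\sigma^2})$-RDP for all $\lambda>1$, and it is $(\epsilon,\delta)$-DP whenever $\epsilon^2\sigma^2\ge2\Lambda+\epsilon$.
\end{Lemma}

\textbf{Stationary noise.} Given $\beta\in(0,1)$ and $s>0$, take independent $\xi_t\sim\N(0,s^2I)$ in $\R^d$ and set
\begin{equation}\label{eq:noise}
z_1=\xi_1,\qquad z_t=\beta z_{t-1}+\sqrt{1-\beta^2}\,\xi_t.
\end{equation}
This is the standard stationary autoregressive sequence. The squares of the two coefficients sum to one, so every $z_t$ has law $\N(0,s^2I)$. In particular, $\E\|z_t\|\le s\sqrt d$.

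\section{Normalized Gradient Descent with Stationary Noise}\label{sec:main}

When the iterates move slowly, so does the gradient of each example. An observer could average away independent noise and recover that gradient. Algorithm~\ref{alg:main} prevents this by letting the noise drift at the same pace as the gradients.

\begin{algorithm}[ht]
\caption{Normalized gradient descent with stationary noise}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} dataset, starting point $w_1$, step length $\eta>0$, number of iterates $T$, noise parameter $\sigma>0$.
\STATE Draw $z_1,\dots,z_T$ by \eqref{eq:noise} with $\beta=\frac{G}{G+L\eta}$ and $s=\frac{2\sigma}{N}\sqrt{G^2+2GL\eta(T-1)}$.
\FOR{$t=1,\dots,T-1$}
\STATE $g_t\gets\nabla F(w_t)+z_t$
\STATE $w_{t+1}\gets w_t-\eta\,g_t/\|g_t\|$
\ENDFOR
\STATE \textbf{return} $w_1,\dots,w_T$
\end{algorithmic}
\end{algorithm}

For the analysis only, we run the loop once more to define $g_T$ and $w_{T+1}$.

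\begin{Theorem}[Privacy guarantee]\label{thm:priv}
Algorithm~\ref{alg:main} is $(\lambda,\frac{\lambda}{2\sigma^2})$-RDP for all $\lambda>1$, and it is $(\epsilon,\delta)$-DP whenever $\epsilon^2\sigma^2\ge2\Lambda+\epsilon$. In particular, $\sigma=4\sqrt\Lambda/\epsilon$ suffices for all $\epsilon\le14\Lambda$.
\end{Theorem}

\begin{proof}
The iterate $w_t$ is a function of $g_1,\dots,g_{t-1}$ alone, so it is enough to apply Lemma~\ref{lem:gauss} to $g_1,\dots,g_T$. Replacing one example moves $\nabla F(w_1)$ by at most $2G/N$, so $g_1$ costs at most $4G^2/(Ns)^2$. For $t\ge2$, \eqref{eq:noise} gives
\begin{equation}\label{eq:innov}
g_t=\beta g_{t-1}+\big(\nabla F(w_t)-\beta\nabla F(w_{t-1})\big)+\sqrt{1-\beta^2}\,\xi_t,
\end{equation}
with $\xi_t$ independent of the earlier outputs. We chose $\beta$ so that $(1-\beta)G=\beta L\eta$. Hence, for every $x$ and all $\|w-w'\|\le\eta$,
\begin{equation}\label{eq:key}
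\|\nabla f(w,x)-\beta\nabla f(w',x)\|^2\le\big((1-\beta)G+\beta L\eta\big)^2=4\beta(1-\beta)GL\eta\le2(1-\beta^2)GL\eta.
\end{equation}
With the earlier outputs held fixed, replacing one example therefore moves the mean in \eqref{eq:innov} by a squared distance of at most $8(1-\beta^2)GL\eta/N^2$. The variance is $(1-\beta^2)s^2$, so $g_t$ costs at most $8GL\eta/(Ns)^2$. The total cost is at most $4\big(G^2+2GL\eta(T-1)\big)/(Ns)^2=1/\sigma^2$.
\end{proof}

For utility we use the familiar descent inequality for normalized steps, a form of which appears in \citet{cm}.

\begin{Lemma}\label{lem:descent}
Let $g_1,\dots,g_T$ be any vectors, and put $w_{t+1}=w_t-\eta g_t/\|g_t\|$ and $e_t=g_t-\nabla F(w_t)$. Then
\[
\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|\le\frac R{\eta T}+\frac{L\eta}2+\frac2T\sum_{t=1}^T\|e_t\|.
\]
\end{Lemma}

\begin{proof}
We have $\langle\nabla F(w_t),g_t/\|g_t\|\rangle\ge\|g_t\|-\|e_t\|\ge\|\nabla F(w_t)\|-2\|e_t\|$. By smoothness,
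\[
F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|e_t\|+L\eta^2/2.
\]
Sum over $t$, use $F(w_1)-F(w_{T+1})\le R$, and divide by $\eta T$.
\end{proof}

\begin{Theorem}[Utility guarantee]\label{thm:util}
Run Algorithm~\ref{alg:main} with $\sigma=4\sqrt\Lambda/\epsilon$, $\eta=d^{1/3}/(\epsilon N)^{2/3}$ and $T=\lceil\eta^{-2}\rceil$. It evaluates at most $M=N^{7/3}\epsilon^{4/3}/d^{2/3}$ gradients of $f$, and a uniformly random $\hat w$ among $w_1,\dots,w_T$ satisfies
\[
\E\|\nabla F(\hat w)\|\le\Big(R+\frac L2+16\sqrt{2GL\Lambda}\Big)\frac{d^{1/3}}{(\epsilon N)^{2/3}}+\frac{16G\sqrt{d\Lambda}}{\epsilon N}.
\]
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{lem:descent} with $e_t=z_t$ and use $\E\|z_t\|\le s\sqrt d$. For any $\sigma,\eta,T$ this gives
\begin{equation}\label{eq:general}
\E\|\nabla F(\hat w)\|\le\frac R{\eta T}+\frac{L\eta}2+\frac{4\sigma\sqrt d}N\Big(G+\sqrt{2GL\eta(T-1)}\Big).
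\end{equation}
Now substitute $\eta(T-1)\le1/\eta\le\eta T$ and $\sigma\sqrt d/N=4\sqrt\Lambda\,\eta^{3/2}$. The number of gradients is $N(T-1)\le N/\eta^2=M$.
\end{proof}

This completes the proof of the main theorem, with no loss relative to \citet{tc}. We have $16\sqrt{2GL}\le8(G+2L)$, and $\sqrt\Lambda\le K$ in the nondegenerate range $\delta\le\frac12$, $M\ge2$. So Theorem~\ref{thm:util} implies \eqref{eq:tc} term by term. Our $\sigma$ is the same as theirs, and our RDP bound is one third of their $3\lambda/(2\sigma^2)$.\footnote{Their conversion from RDP to $(\epsilon,\delta)$-DP also needs an upper bound on $\epsilon$. At this $\sigma$ it requires $3\epsilon/(32\Lambda)+\sqrt{3/8}\le1$, hence $\epsilon<5\Lambda$. (The condition printed there as $\delta\ge e^{-\epsilon}$ should be reversed.) For arbitrary $\epsilon$, one can take $\sigma=\sqrt{2\Lambda+\epsilon}/\epsilon$ in \eqref{eq:general}.} As in their result, all iterates are private and the algorithm need not know $R$.

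If a public bound $R>0$ is available, put $\kappa=\sigma\sqrt d/N$ and $b=(RGL\kappa^2)^{1/3}$, and take $\eta=b/L$ and $T=\lceil RL/b^2\rceil$. Then $\eta(T-1)\le R/b\le\eta T$, so the right side of \eqref{eq:general} is at most $8b+4G\kappa$. This recovers the dependence on $R$, $G$ and $L$ in the utility bound of \citet{arora}.

\section{One Example per Step}\label{sec:single}

The algorithm of \citet{tc} changes direction after every example. We can do the same, at the price of a factor $\log N$, by placing one copy of the noise \eqref{eq:noise} at each node of the usual aggregation tree \citep{dnpr,css}.

Let $H=1+\lfloor\log_2N\rfloor$. A \emph{block} is a subset of $\{1,\dots,N\}$ of the form $\{j2^k+1,\dots,(j+1)2^k\}$ with integers $j,k\ge0$. Each index lies in at most $H$ blocks. Each interval $J\subseteq\{1,\dots,N\}$ is partitioned by the family $\mathcal B(J)$ of maximal blocks contained in it. This family has at most two blocks of each length, since the middle one of three could be merged with its sibling. Thus $|\mathcal B(J)|\le2H$. Algorithm~\ref{alg:single} steps against a noisy average of the last $N$ gradients.

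\begin{algorithm}[ht]
\caption{Single-example version}\label{alg:single}
\begin{algorithmic}
\STATE \textbf{Input:} dataset, $w_1$, $\eta$, $T$, $\sigma$. Set $w_t=w_1$ for $t\le0$.
\STATE Set $\beta=\frac G{G+L\eta}$ and $s=\frac{2\sigma}N\sqrt{H(G^2+2GL\eta T)}$.
\STATE For each block $B$, draw an independent copy $z_{0,B},\dots,z_{T,B}$ of the sequence \eqref{eq:noise}.
\FOR{$q=0,\dots,T$}
\FOR{$r=1,\dots,N$}
\STATE $t\gets(q-1)N+r$ and $h_{q,r}\gets\nabla f(w_t,x_r)$
\STATE $g_{q,B}\gets\frac1N\sum_{i\in B}h_{q,i}+z_{q,B}$ for each block $B$ with $\max B=r$
\IF{$q\ge1$}
\STATE $m_t\gets\sum_{B\in\mathcal B([1,r])}g_{q,B}+\sum_{B\in\mathcal B([r+1,N])}g_{q-1,B}$
\STATE $w_{t+1}\gets w_t-\frac\eta N\,m_t/\|m_t\|$
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{return} $w_1,\dots,w_{NT}$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Privacy and utility guarantees]\label{thm:single}
Theorem~\ref{thm:priv} also holds for Algorithm~\ref{alg:single}. With $\sigma,\eta,T$ as in Theorem~\ref{thm:util} and $\eta\le1$, Algorithm~\ref{alg:single} evaluates at most $3M$ gradients, and a uniformly random $\hat w$ among $w_1,\dots,w_{NT}$ satisfies
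\[
\E\|\nabla F(\hat w)\|\le\Big(R+3L+64H\sqrt{GL\Lambda}\Big)\frac{d^{1/3}}{(\epsilon N)^{2/3}}+\frac{32HG\sqrt{d\Lambda}}{\epsilon N}.
\]
\end{Theorem}

If $\eta>1$, no steps are needed, since $\|\nabla F(w_1)\|\le G\le G\eta$. The proof, given in Appendix~\ref{app:single}, applies the argument of Section~\ref{sec:main} to each block.

\section{Conclusions}\label{sec:concl}

With stationary noise, the gradients along a path of length $\ell\ge1$ can be released with error of order $\sqrt{\ell d}/(\epsilon N)$, however finely the path is divided (ignoring $G$, $L$ and $\Lambda$). Normalized descent along such a path reaches gradient norm of order $1/\ell$ plus that error. Balancing the two terms gives the rate $d^{1/3}/(\epsilon N)^{2/3}$.

\textbf{Limitations:} We establish the guarantees of \citet{tc} for our own algorithms and do not reanalyze theirs. In particular, Algorithm~\ref{alg:single} keeps one order of the data, whereas theirs reshuffles in every epoch. We match their gradient complexity, but not the smaller complexities that \citet{arora} and \citet{srm} obtain by subsampling. We do not address whether the rate is optimal.

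\appendix

\section{R\'enyi Differential Privacy}\label{app:rdp}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
If $\phi,\phi'$ are the densities of $\N(\mu,\tau^2I)$ and $\N(\mu',\tau^2I)$, completing the square gives
\[
\int\phi^\lambda(\phi')^{1-\lambda}=\exp\Big(\frac{\lambda(\lambda-1)\|\mu-\mu'\|^2}{2\tau^2}\Big).
\]
The joint densities $p,p'$ of the outputs on $D,D'$ are products of such conditional densities. Integrate out $y_k,\dots,y_1$ in this order, each time bounding $\|\mu-\mu'\|^2/\tau^2$ by the cost. This yields $\int p^\lambda(p')^{1-\lambda}\le\exp\big(\lambda(\lambda-1)/(2\sigma^2)\big)$, which is the RDP claim.

If $\epsilon^2\sigma^2\ge2\Lambda+\epsilon$, take $\lambda=\epsilon\sigma^2>1$. By Markov's inequality,
\[
P[p/p'>e^\epsilon]\le e^{-(\lambda-1)\epsilon}\int p^\lambda(p')^{1-\lambda}\le e^{(\epsilon-\epsilon^2\sigma^2)/2}\le\delta.
\]
Outside this event $p\le e^\epsilon p'$, so $P[E]\le e^\epsilon P'[E]+\delta$ for every event $E$.
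\end{proof}

\section{Proofs for Section~\ref{sec:single}}\label{app:single}

\subsection{Privacy}
Apply Lemma~\ref{lem:gauss} to the vectors $g_{q,B}$ in the order in which they are computed. Each involves gradients only at iterates determined by earlier outputs. For $q\ge1$,
\[
g_{q,B}=\beta g_{q-1,B}+\frac1N\sum_{i\in B}(h_{q,i}-\beta h_{q-1,i})+\sqrt{1-\beta^2}\,\xi_{q,B},
\]
where $\xi_{q,B}\sim\N(0,s^2I)$ is independent of all earlier outputs. The gradients $h_{q,i}$ and $h_{q-1,i}$ belong to the same example. They are taken $N$ steps apart, hence at distance at most $\eta$, so \eqref{eq:key} applies to them.

Suppose $D,D'$ differ at index $i$. If $i\notin B$, every $g_{q,B}$ has cost zero. If $i\in B$, then as in Theorem~\ref{thm:priv}, $g_{0,B}$ costs at most $4G^2/(Ns)^2$ and each later $g_{q,B}$ costs at most $8GL\eta/(Ns)^2$. At most $H$ blocks contain $i$, so the total cost is at most $4H(G^2+2GL\eta T)/(Ns)^2=1/\sigma^2$.\qed

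\subsection{Utility}
The blocks in the definition of $m_t$ partition $\{1,\dots,N\}$, and there are at most $4H$ of them. The noiseless part of $m_t$ is thus an average of one gradient per example, each taken within distance $\eta$ of $w_t$. It differs from $\nabla F(w_t)$ by at most $L\eta$. The noise in $m_t$ is a sum of at most $4H$ vectors with law $\N(0,s^2I)$, which are independent because the blocks are distinct. Hence
\[
\E\|m_t-\nabla F(w_t)\|\le L\eta+2s\sqrt{Hd}.
\]
Lemma~\ref{lem:descent}, applied to $NT$ steps of length $\eta/N$, gives
\[
\E\|\nabla F(\hat w)\|\le\frac R{\eta T}+3L\eta+\frac{8H\sigma\sqrt d}N\Big(G+\sqrt{2GL\eta T}\Big).
\]
For $\eta\le1$ we have $1/\eta\le\eta T\le2/\eta$. Substituting this and $\sigma\sqrt d/N=4\sqrt\Lambda\,\eta^{3/2}$ gives the stated bound. The number of gradients is $N(T+1)\le3N/\eta^2=3M$.\qed

\end{document}
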